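# A short proof of the $L_1$-consistency of Dirichlet mixtures of multivariate normal densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Ghosal (2010) proved that Dirichlet mixtures of normal densities with a general covariance matrix have $L_1$-consistent posteriors in every dimension. We give a short proof of their theorem which uses no metric entropy, no control of the tails of the mixing distribution, and no property of the Dirichlet process except its support. A normal mixture whose covariance matrix is not too small is close to its histogram, so Hoeffding's inequality supplies the required test. The Kullback–Leibler property follows from Fatou's lemma. Several of the original hypotheses turn out to be unnecessary, and the convergence is almost sure and exponentially fast.

*AMS subject classifications:* 62G07, 62G20.

*Keywords:* Posterior consistency, Dirichlet process, Normal mixture, Histogram, Kullback–Leibler property.

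## 1. Introduction

A standard Bayesian way to estimate a density on $\mathbb R^d$ is to model it as a mixture of normal densities and to give the mixing distribution a Dirichlet process prior [6]. A basic question is whether the posterior then concentrates near the true density. Wu and Ghosal [17, Theorem 3] gave conditions under which it does, and our purpose is to prove their theorem by elementary means.

The model and notation are as follows. Let $\mathcal S$ be the set of positive definite $d\times d$ matrices, and let $\lambda_1(\Sigma)\le\dots\le\lambda_d(\Sigma)$ be the eigenvalues of $\Sigma\in\mathcal S$. Let $\mathcal M$ be the set of probability measures on $\mathbb R^d$, with the weak topology. Writing $\phi_\Sigma$ for the $N(0,\Sigma)$ density, put
$$
f_{\Sigma,P}(x)=\int\phi_\Sigma(x-\theta)\,dP(\theta),\qquad (\Sigma,P)\in\mathcal S\times\mathcal M .
$$
A prior $\Pi$ on $\mathcal S\times\mathcal M$ is also regarded as a prior for $f=f_{\Sigma,P}$, and its $\Sigma$-marginal is denoted by $\mu$. We write $\|\cdot\|$ for the $L_1$-norm, $|\cdot|$ for the Euclidean norm, and $B_a=[-a,a]^d$. The distributions with densities $f$ and $f_0$ are $F$ and $F_0$.

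The data $\mathbb X_n=(X_1,\dots,X_n)$ are i.i.d. with density $f_0$, and the posterior is
$$
\Pi(V\mid\mathbb X_n)=\frac{\int_V R_n\,d\Pi}{\int R_n\,d\Pi},\qquad R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)} .
$$
Probability under i.i.d. sampling from $f$ is denoted by $\Pr_f$, and "a.s." refers to $\Pr_{f_0}$. Let $K(f_0,f)=\int f_0\log(f_0/f)$. The prior has the Kullback–Leibler (KL) property at $f_0$ if $\Pi\{K(f_0,f)<\epsilon\}>0$ for every $\epsilon>0$.

For $d=1$, $L_1$-consistency was proved by Ghosal et al. [7], and their results were refined by Lijoi et al. [11] and Tokdar [15]. The multivariate proof in [17] has four parts: a metric entropy bound, a Pólya urn estimate for the posterior tails of $P$, a general theorem that converts entropy bounds into tests, and a KL theorem that rests on [16]. Shen et al. [14] later obtained convergence rates from the entropy of a stick-breaking sieve, and Canale and De Blasi [4] adapted that sieve to location-scale mixtures. Both papers assume upper bounds on the tails of the base measure, which [17] does not. Recently, Bariletto and Walker [1] showed for $d=1$ that, given the KL property, a logarithmic moment of $f_0$ and a condition on the scale, the prior for $P$ may be arbitrary. Their method bounds the likelihood ratio uniformly over a sieve.

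The proof below needs neither a net of mixtures nor a uniform likelihood bound. Since $\|f_0-f\|=2\int(f_0-f)^+$ and $(f_0-f)^+\le f_0$, a density far from $f_0$ must have a deficit of mass inside a fixed cube that carries most of $F_0$. The tails of $P$ therefore play no role. If $\Sigma$ is not too small, the deficit is visible on a union of grid cells, and it can be detected by counting observations.

Testing on partitions with $O(n)$ effective cells, and deducing posterior consistency by histogram approximation, are ideas of Barron [2,3]. The union bound over unions of cells is standard in density estimation; see [5]. Giné and Nickl [9] also replace entropy by approximation properties in constructing tests. The passage from tests to posteriors is due to Schwartz [13]. Our contribution is to observe that Barron's method, with one translation inequality, replaces the first three parts of the proof in [17], and that a semicontinuity argument replaces the fourth.

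Section 2 derives consistency from the KL property, and Section 3 proves that property. Section 4 deduces the theorem of Wu and Ghosal and gives an example. The Appendix contains the short proof of the histogram bound. Beyond basic measure theory and probability, we quote only Hoeffding's inequality and the description of the support of a Dirichlet process.

## 2. $L_1$-consistency

For $s>0$, partition $\mathbb R^d$ into the *cells* $s(j+[0,1)^d)$, $j\in\mathbb Z^d$. For $g\in L_1$, let $T_sg$ be the function that equals, on each cell, the average of $g$ over that cell.

**Lemma 1.** *For every $g\in L_1$, $\|T_sg-g\|\to0$ as $s\to0$. Moreover, with $C_d=2^d\sqrt d$, for all $\Sigma$ and $P$,*
$$
\|T_sf_{\Sigma,P}-f_{\Sigma,P}\|\le C_d\,s\,\lambda_1(\Sigma)^{-1/2}.
$$

The proof is in the Appendix. We also use Hoeffding's inequality [10]: if $Y$ is binomial$(n,p)$ and $\delta>0$, then each of the events $\{Y/n\ge p+\delta\}$ and $\{Y/n\le p-\delta\}$ has probability at most $e^{-2n\delta^2}$.

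**Theorem 1.** *Let $\Pi$ be any prior on $\mathcal S\times\mathcal M$ with the KL property at $f_0$. Suppose that*

- **(H1)** *for some $b>0$, $\mu\{\lambda_1(\Sigma)^{-d/2}\ge t\}\le e^{-bt}$ for all large $t$.*

*Then for every $\epsilon>0$ there is $c>0$ such that, a.s.,*
$$
\Pi(\|f-f_0\|\ge\epsilon\mid\mathbb X_n)\le e^{-cn}\quad\text{for all large }n. \tag{1}
$$

**Proof.** Let $V=\{f:\|f-f_0\|\ge\epsilon\}$ and $\delta=\epsilon/10$. Choose $a>0$ with $F_0(B_a^c)\le\delta$, and then $\eta>0$ with $4aC_d(\eta/\delta^2)^{1/d}\le\delta$. Use cells of side
$$
s=4a(\delta^2n)^{-1/d},
$$
and take $n$ so large that $s\le a$ and $\|T_sf_0-f_0\|\le\delta$. At most $(2a/s+2)^d\le(4a/s)^d=\delta^2n$ cells meet $B_a$. The family $\mathcal A_n$ of all unions of these cells thus has at most $e^{n\delta^2}$ members.

*Step 1: a set on which $f$ has too little mass.* Let $f=f_{\Sigma,P}\in V$ with $\lambda_1(\Sigma)^{-d/2}<\eta n$, and put $g=f_0-f$. Lemma 1 and the choice of $\eta$ give $\|T_sf-f\|\le\delta$, so $\|T_sg-g\|\le2\delta$. Since $\int g^+=\|g\|/2\ge5\delta$ and $g^+\le f_0$, we have $\int_{B_a}g^+\ge4\delta$. Let $A\in\mathcal A_n$ be the union of the cells that meet $B_a$ and on which $T_sg>0$. Then
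$$
F_0(A)-F(A)=\int_AT_sg\ \ge\ \int_{B_a}(T_sg)^+\ \ge\ \int_{B_a}g^+-\|T_sg-g\|\ \ge\ 2\delta. \tag{2}
$$

*Step 2: the test.* Let $\mathbb F_n$ be the empirical distribution, and define the event
$$
\Omega_n=\{\mathbb F_n(A)>F_0(A)-\delta\ \text{ for all }A\in\mathcal A_n\}.
$$
By Hoeffding's inequality, $\Pr_{f_0}(\Omega_n^c)\le e^{n\delta^2}e^{-2n\delta^2}$. This is summable, so a.s. $\Omega_n$ occurs for all large $n$. For $f$ and $A$ as in Step 1, (2) shows that $\Omega_n$ implies $\mathbb F_n(A)>F(A)+\delta$. Hence $\Pr_f(\Omega_n)\le e^{-2n\delta^2}$.

*Step 3: the posterior.* By (H1), the parameters in $V$ not covered by Step 1 have prior mass at most $e^{-b\eta n}$ for large $n$. With $c=\min(2\delta^2,b\eta)/3$, Fubini's theorem gives
$$
\mathrm E_{f_0}\Big[1_{\Omega_n}\int_VR_n\,d\Pi\Big]\le\int_V{\Pr}_f(\Omega_n)\,d\Pi\le e^{-2n\delta^2}+e^{-b\eta n}\le2e^{-3cn}.
$$
By Markov's inequality, the Borel–Cantelli lemma and Step 2, a.s. $\int_VR_n\,d\Pi\le e^{-2cn}$ for all large $n$.

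For each $f$ with $K(f_0,f)<c$, the strong law gives $e^{cn}R_n(f)\to\infty$ a.s. By Fubini's theorem, a.s. this holds for $\Pi$-almost all such $f$. These have positive prior mass, so Fatou's lemma gives $e^{cn}\int R_n\,d\Pi\to\infty$ a.s. Taking the ratio proves (1). $\square$

**Remark 1.** The theorem allows $\Sigma$ and $P$ to be dependent under the prior. For $d=1$ and $\Sigma=\sigma^2$, the prior condition in [1, Theorem 3] is that $\mu\{\sigma<c_1n^{-r}\}$ be exponentially small for some $c_1>0$ and $r\in(0,1)$. Condition (H1) corresponds to $r=1$, and Theorem 1 needs no moment of $f_0$. On the other hand, [1] also treats a conjugate model with no tail condition on $\sigma$, which is not covered here.

## 3. Kullback–Leibler property

We show that a KL neighborhood of $f_0$ is an open subset of $\mathcal S\times\mathcal M$ that meets the support of the prior. To bound the approximating densities from below, we add a small normal component. Nguyen [12] uses the same device to approximate continuous positive densities by finite mixtures, under the same integrability conditions.

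**Theorem 2.** *Let $\Pi=\mu\times\Pi^*$, and suppose that*

- **(H2)** $\int f_0(x)\big(|\log f_0(x)|+|x|^2\big)\,dx<\infty$;
- **(H3)** *$\Pi^*$ has support $\mathcal M$, and $\mu\{\lambda_d(\Sigma)<t\}>0$ for every $t>0$.*

*Then $\Pi$ has the KL property at $f_0$.*

**Proof.** Suppose that densities $g_k$ converge a.e. to a density $g$ and that, for some constant $C$,
$$
g_k(x)\ge e^{-C(1+|x|^2)}\quad\text{for all $x$ and all large $k$}. \tag{3}
$$
By (H2), the functions $f_0\log(f_0/g_k)$ then have a common integrable upper bound, so Fatou's lemma gives
$$
\limsup_kK(f_0,g_k)\le K(f_0,g). \tag{4}
$$
Fix $\epsilon>0$ and let $W=\{(\Sigma,P):K(f_0,f_{\Sigma,P})<\epsilon\}$. We apply (4) twice.

*The set $W$ is open.* Let $(\Sigma_k,P_k)\to(\Sigma,P)\in W$ in the metrizable space $\mathcal S\times\mathcal M$. Since $\phi_{\Sigma_k}\to\phi_\Sigma$ uniformly and $\phi_\Sigma$ is bounded and continuous, $f_{\Sigma_k,P_k}\to f_{\Sigma,P}$ pointwise. Choose $L$ with $P\{|\theta|<L\}>1/2$. For large $k$ the same inequality holds for $P_k$, and then
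$$
f_{\Sigma_k,P_k}(x)\ge\tfrac12\det(2\pi\Sigma_k)^{-1/2}\exp\Big\{-\frac{(|x|+L)^2}{2\lambda_1(\Sigma_k)}\Big\}.
$$
This gives (3), because $\Sigma_k\to\Sigma\in\mathcal S$. By (4), $(\Sigma_k,P_k)\in W$ for large $k$.

*The set $W$ meets the support of $\Pi$.* Choose $w\in(0,1)$ with $-\log(1-w)<\epsilon$, and let $G$ have density $g=(1-w)f_0+w\phi_{I_d}$. Then $K(f_0,g)\le-\log(1-w)<\epsilon$. By (H3), the support of $\mu$ contains a sequence $\Sigma_k\to0$. With $Z\sim N(0,I_d)$, continuity of translation in $L_1$ and bounded convergence give
$$
\|f_{\Sigma_k,G}-g\|\le \mathrm E\,\|g(\cdot-\Sigma_k^{1/2}Z)-g\|\to0 .
$$
Hence $f_{\Sigma_k,G}\to g$ a.e. along a subsequence. Also $f_{\Sigma_k,G}\ge w\phi_{I_d+\Sigma_k}$, which gives (3). By (4), $(\Sigma_k,G)\in W$ for some $k$.

This point lies in the support of $\mu\times\Pi^*$ and $W$ is open, so $\Pi(W)>0$. $\square$

## 4. $L_1$-consistency of Dirichlet mixtures

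The prior of [17] is $\Pi=\mu\times\mathcal D_\alpha$. Here $\mathcal D_\alpha$ is the Dirichlet process whose finite base measure $\alpha$ has a positive continuous density on $\mathbb R^d$, and $\mu$ is supported on the matrices in $\mathcal S$ with eigenvalues at most $M$. Of the support of $\mu$ we require only that it contain arbitrarily small matrices:
$$
\mu\{\lambda_d(\Sigma)<t\}>0\quad\text{for every }t>0. \tag{5}
$$
Remark 2 explains why this does not narrow the theorem of [17]. We keep the labels used there for the hypotheses.

**Theorem 3.** *Let $\Pi$ be the prior just described. Suppose that*

- **(B1)** *$f_0$ is positive and bounded;*
- **(B2)** *$\int f_0\log f_0$ is finite;*
- **(B3)** *$\int f_0(x)\log\{f_0(x)/\inf_{|t-x|<\delta}f_0(t)\}\,dx<\infty$ for some $\delta>0$;*
- **(B4)** *$\int|x|^{2(1+\rho)}f_0(x)\,dx<\infty$ for some $\rho>0$.*

*Suppose also that, whenever $\epsilon>0$ and $0<\beta<\epsilon^2/8$, there are $\beta_1>0$, $r\in(d,(1+\rho)d)$ and sequences $a_n\to\infty$, $h_n\downarrow0$ such that $a_n^{2r}/n\to\infty$ and*

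- **(B5)** *$nh_n^{-d}e^{-a_n^2/(2M)}=o(\delta_n)$, where $\delta_n$ bounds the density of $\alpha/\alpha(\mathbb R^d)$ from below on $B_{a_n+\sqrt M}$;*
- **(B6)** *$\mu\{\lambda_1(\Sigma)^{1/2}\le h_n\}\le e^{-n\beta_1}$ for all large $n$;*
- **(B7)** *$(a_n/h_n)^d<n\beta$ for all large $n$.*

*Then for every $\epsilon>0$ there is $c>0$ such that (1) holds a.s. In particular, $\Pi(\|f-f_0\|<\epsilon\mid\mathbb X_n)\to1$ a.s. and in probability.*

Wu and Ghosal obtain convergence in probability under these hypotheses, and a.s. convergence under a summable version (B5′) of (B5). Theorem 3 contains both assertions.

**Proof.** Conditions (B2) and (B4) give (H2). The weak support of $\mathcal D_\alpha$ consists of all $P$ whose support is contained in that of $\alpha$ [8, Theorem 3.2.4]. Here this is all of $\mathcal M$, so (5) gives (H3).

For (H1), fix one admissible pair $(\epsilon,\beta)$. Since $a_n\to\infty$, (B7) implies $h_n>n^{-1/d}$ for large $n$. For large $t$ and $n=\lfloor t\rfloor$, (B6) therefore gives
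$$
\mu\{\lambda_1(\Sigma)^{-d/2}\ge t\}\le\mu\{\lambda_1(\Sigma)^{1/2}\le h_n\}\le e^{-n\beta_1}\le e^{-\beta_1t/2}.
$$
Now apply Theorems 2 and 1. $\square$

**Remark 2.** Condition (5) is implicit in [17], where the proof of the KL property uses the fact that $\mu$ charges neighborhoods of $hI_d$ for small $h$. It is also the weakest reading of the support assumption under which the theorem can be true.

Indeed, suppose that $\lambda_d(\Sigma)\ge t>0$ with $\mu$-probability one. Projecting onto a leading eigenvector of $\Sigma$ shows that $F\{|x|\le u\}\le2u/\sqrt{2\pi t}$ for $\Pi$-almost every $f$. Choose $u$ to make this bound $1/4$, and let $f_0$ be a centered normal density with $F_0\{|x|\le u\}\ge3/4$. Then $f_0$ satisfies (B1)–(B4), but $\|f-f_0\|\ge1$ for $\Pi$-almost every $f$.

**Remark 3.** The proof does not use (B1), (B3), (B5), (B5′), the bound $M$, or the condition $a_n^{2r}/n\to\infty$. It uses (B4) only with $\rho=0$. The Dirichlet process may be replaced by any prior with support $\mathcal M$. Priors concentrated on the scalar matrices $hI_d$ are also covered, since (5) does not require $\mu$ to have full support.

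We end with the Wishart-type example of [17, Corollary 2], where $k>d$, the prior for $\Sigma$ is truncated, and $\alpha$ is proportional to a normal distribution with large enough variance.

**Corollary 1.** *Let $f_0$ satisfy (H2), and let $\Pi=\mu\times\mathcal D_\alpha$, where $\alpha$ has support $\mathbb R^d$. Suppose that for some $k\ge d/2$ the matrix $\Sigma^{-k}$ has a nonsingular Wishart distribution, possibly conditioned on $\operatorname{tr}\Sigma<M$. Then the conclusion of Theorem 1 holds.*

**Proof.** The Wishart density is positive on $\mathcal S$, so (H3) holds. If $\lambda_1(\Sigma)^{-d/2}\ge t\ge1$, then $\operatorname{tr}\Sigma^{-k}\ge t^{2k/d}\ge t$. The trace of a Wishart matrix has an exponential tail, and conditioning on an event of positive probability preserves this. Thus (H1) holds, and Theorems 2 and 1 apply. $\square$

The corollary includes the ordinary inverse Wishart prior when $d\le2$. For $d\ge3$ that prior violates (H1), so it lies outside both Theorem 1 and the theorem of [17]. It is treated in [14].

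## Appendix

**Proof of Lemma 1.** The cell containing $x$ lies in $x+B_s$, so
$$
|T_sg(x)-g(x)|\le s^{-d}\int_{B_s}|g(x+t)-g(x)|\,dt .
$$
Integrating over $x$ gives
$$
\|T_sg-g\|\le2^d\sup_{t\in B_s}\|g(\cdot+t)-g\| . \tag{6}
$$
The first assertion follows from continuity of translation in $L_1$.

For the second, let $Y\sim N(0,\Sigma)$. Convolution with $P$ does not increase the $L_1$-norm, and $\phi_\Sigma(x+t)-\phi_\Sigma(x)=\int_0^1t^T\nabla\phi_\Sigma(x+ut)\,du$. Therefore
$$
\|f_{\Sigma,P}(\cdot+t)-f_{\Sigma,P}\|\le\|t^T\nabla\phi_\Sigma\|=\mathrm E|t^T\Sigma^{-1}Y|\le(t^T\Sigma^{-1}t)^{1/2}\le|t|\,\lambda_1(\Sigma)^{-1/2}.
$$
Insert this in (6) and use $|t|\le s\sqrt d$ for $t\in B_s$. $\square$
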